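# Managing Multiproduct Pricing with Limited Data: An Optimal Correction of Estimate-Then-Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer estimates a linear demand model with covariates and a full matrix of cross-price effects, and then prices $N$ products. With limited data, optimized prices exploit the estimation error, and robust optimization is a common remedy. We identify the asymptotically best remedy for Gaussian errors and evenly spread historical prices, when $N\to\infty$ and the estimation error does not vanish. It is a closed-form correction of the least-squares estimate. The corrected model predicts the true profit of every data-driven policy, on all but a vanishing fraction of the rotations of any demand model. Optimizing it is therefore asymptotically optimal among all policies, whatever the set of feasible prices. For an orthogonal price experiment and a ball of feasible prices, this policy is asymptotically exactly minimax, and on every instance it matches or beats robust optimization with the best radii. Its advantage can be a constant per product, even over the oracle shrinkage of eigenvalues.

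## 1 Introduction

A linear demand model for $N$ products has about $N^2/2$ price effects, whereas each selling period supplies only $N$ observations. The estimation error can thus be as large as the effects themselves. The estimate-then-optimize (**ETO**) approach ignores this error.

The paper *Managing Inventory and Pricing with Contextual Robust Optimization* (henceforth MIP) guards against it with a contextual robust optimization (**CRO**) model. This model maximizes the worst-case profit over an ellipsoid of parameters and a Wasserstein ball of residual distributions. In MIP's experiments, **CRO** beats **ETO** when data are limited. Its theory gives a lower confidence bound on profit and consistency for fixed $N$. This leaves open how much of the loss of **ETO** can be recovered, and by which policy.

We answer this question for the pricing decision when there are many products. Our contributions are as follows.

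1. **An exact profit forecast.** We construct a corrected demand model from one eigendecomposition. The profit it predicts agrees asymptotically with the true profit, however the prices were selected from the same data (Theorem 1).
2. **An optimal policy.** The resulting correct-then-optimize (**CTO**) policy is asymptotically optimal among all policies, including those that know the spectrum of the true price matrix (Theorem 2).
3. **A first-order gain.** **CTO** gains a constant per product over **ETO** whenever the latter has a nondegenerate interior solution. On a simple family of instances it attains the full-information profit, while **CRO** fails to do so for every choice of radii (Propositions 1 and 2).

**Related literature.** In fixed dimension, there are broad conditions under which empirical or plug-in optimization cannot be improved to first order (Lam 2021, Elmachtoub et al. 2023). Lam and Wang (2026) study when such improvements are possible. Gupta and Rusmevichientong (2021) obtain best-in-class policies for large linear programs with little data. Work on pricing many products typically imposes structure such as low rank or sparsity (Mueller et al. 2019, Keskin et al. 2021). Ito et al. (2018) study the optimism of plug-in objective values. Smith and Winkler (2006) show that posterior means remove such optimism when the prior is known. Our policy uses no prior, sparsity or low rank.

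The closest work concerns the nonlinear shrinkage of eigenvalues (Ledoit and Péché 2011, Bun et al. 2016, Ledoit and Wolf 2017). It is optimal among estimators that keep the sample eigenvectors, and Pourkamali et al. (2024) study its Bayes optimality under Frobenius loss. The diagonal part of our correction is the formula of Bun et al. (2016). A pricing problem, however, is sensitive to a few directions that the normalized Frobenius loss ignores, so the eigenvectors must be corrected too. Goldberg et al. (2022) made this observation for the leading eigenvector of a one-factor covariance matrix. To our knowledge, the correction for an arbitrary spectrum and its optimality among all decisions are new.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e$ for the vector of ones, $\tau(X)=\operatorname{tr}(X)/N$, and $[X,X']=XX'-X'X$. For symmetric $X$, the matrix $X_+$ is obtained by setting the negative eigenvalues to zero. Scalars added to matrices are multiples of the identity. The constant $C$ may change between lines and depends only on the bound $K$ introduced below. All proofs are in the appendices.

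## 2 The Pricing Problem and the CTO Model

### 2.1 Model and Assumptions

Given covariates $u\in\mathbb R^J$ and prices $p\in\mathbb R^N$, demand is $Au+Bp+\epsilon$. The parameter $\Lambda=(A,B)$ has true value $\Lambda^\star$. With unit costs $c$, the expected profit per product is

$$\pi(\Lambda,p)=N^{-1}(p-c)^\top(Au+Bp),\qquad p\in\mathcal P.$$

This is the pricing part of MIP's full-information problem, because the optimal inventory cost there does not depend on $p$ when orders are unconstrained.

The data from $S$ periods are covariates $\hat U\in\mathbb R^{J\times S}$, prices $\hat P\in\mathbb R^{N\times S}$ and demands $\hat V=A^\star\hat U+B^\star\hat P+\mathcal E$.

**Assumption 1.** *The matrix $B^\star$ is symmetric and negative semidefinite. The stacked design $(\hat U;\hat P)$ is fixed and has full row rank. The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known.*

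We first regress the prices on the covariates:

$$\Gamma=\hat P\hat U^\top(\hat U\hat U^\top)^{-1},\qquad P_\perp=\hat P-\Gamma\hat U,\qquad \Sigma=S^{-1}P_\perp P_\perp^\top .$$

Let $\bar p=\Gamma u$ be the customary price under $u$, and let $D=A+B\Gamma$. Mean demand is then $Du+B(p-\bar p)$, and the least-squares estimates are

$$\hat D=\hat V\hat U^\top(\hat U\hat U^\top)^{-1},\qquad \hat B=\hat VP_\perp^\top(P_\perp P_\perp^\top)^{-1}.$$

The noise level and the unevenness of the historical prices are measured by

$$t=\frac{\sigma^2N}{2S\lambda_{\max}(\Sigma)},\qquad \beta=\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}-1 .$$

**Assumption 2.** *There is a constant $K\ge J$ such that, as $N\to\infty$:*

*(i) $1/K\le t\le K$, $\beta\to0$, and $\sigma^2u^\top(\hat U\hat U^\top)^{-1}u\to0$;*

*(ii) $\|B^\star\|\le K$ and $\|D^\star u\|\le K\sqrt N$;*

*(iii) $\mathcal P$ is compact, and $\|p-c\|,\|p-\bar p\|\le K\sqrt N$ for all $p\in\mathcal P$.*

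The error of the symmetrized estimate of $B^\star$ has norm about $2\sqrt t$, so (i) describes the limited-data regime. An orthogonal price experiment has $\beta=0$ and allows $S$ proportional to $N$. Independent, identically distributed Gaussian price perturbations give $\beta\to0$ in probability when $S/N\to\infty$. The set $\mathcal P$ can be a box, a price ladder, or any other compact set.

### 2.2 The Correction

Let $F_0$ collect at most $2K$ known vectors, including $c$ and the columns of $\Gamma$. Category indicators, for instance, may be added. Let $F\in\mathbb R^{N\times k}$ have orthonormal columns that span the range of $(F_0,\hat D)$. Compute the eigendecomposition

$$Y=-\frac{\hat B+\hat B^\top}{2\sqrt t}=\sum_{i=1}^N\lambda_iw_iw_i^\top,\qquad f_i=F^\top w_i .$$

Choose a bin width $\delta\to0$ such that $N^{-1}+\beta=O(\delta^r)$ for every $r$, for example $\delta=1/|\log(N^{-1}+\beta)|$. For an interval $I$, let $\Pi_I=\sum_{\lambda_i\in I}w_iw_i^\top$. Write $\Pi_j$ for this projection when $I$ is the bin $[j\delta,(j+1)\delta)$, and let $j(i)$ be the bin of $\lambda_i$. Put

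$$\rho_j=\tau(\Pi_j),\qquad \Phi_j=\rho_j\,(F^\top\Pi_jF)^{-1}\,\mathbf 1\{\rho_j\ge\delta^4\},\qquad \xi_s(x)=x-\frac2N\sum_{i=1}^N\frac{x-\lambda_i}{(x-\lambda_i)^2+s^2},$$

using the pseudoinverse if necessary. Define the symmetric matrix $\tilde H$ by

$$w_i^\top\tilde Hw_{i'}=\begin{cases}\xi_\delta(\lambda_i)&\text{if } i=i',\\[4pt] -\dfrac{f_i^\top(\Phi_{j(i)}-\Phi_{j(i')})f_{i'}}{\lambda_i-\lambda_{i'}}&\text{if } |j(i)-j(i')|\ge2,\\[8pt] 0&\text{otherwise.}\end{cases}\tag{1}$$

The first line shrinks the eigenvalues. The second line corrects the eigenvectors, using the way in which costs, customary prices and covariate effects are distributed over the estimated spectrum.

The corrected model is

$$\max_{p\in\mathcal P}\ \tilde\pi(p),\qquad \tilde\pi(p)=N^{-1}(p-c)^\top\big(\hat Du-\sqrt t\,\tilde H_+(p-\bar p)\big).\tag{CTO}$$

Let $p^\dagger$ be a measurable optimal solution. When $\mathcal P$ is convex, **CTO** is a convex optimization problem with a quadratic objective, and we select the optimal solution closest to $\bar p$.

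## 3 Performance Guarantees and Optimality

A *policy* $\hat p$ is any measurable, possibly randomized, map from the data to $\mathcal P$. No policy is best on every instance, since a constant policy wins when it guesses correctly. We discount such guesses by rotating the instance.

Let $\mathcal O$ be the group of orthogonal matrices $O$ with $OF_0=F_0$, and let $dO$ be its uniform distribution. Define

$$\Lambda^O=(OA^\star,\,OB^\star O^\top).$$

Suprema over $\Lambda^\star$ range over all parameters that satisfy the assumptions.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$,*

$$\sup_{\Lambda^\star}\ \sup_{\hat p}\ \int_{\mathcal O}\mathbb P_{\Lambda^O}\Big[\,|\pi(\Lambda^O,\hat p)-\tilde\pi(\hat p)|>\varepsilon\Big]\,dO\ \longrightarrow\ 0 .$$

The policy in the inner supremum may be designed with knowledge of $\Lambda^\star$, and hence of all the eigenvalues of the true price matrix. Even such a policy cannot find prices at which the corrected model is wrong about the profit. In particular, the optimal value of **CTO** is an asymptotically exact forecast of its own out-of-sample profit.

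Call a policy *neutral* if it is a function of $(\hat D,\hat B)$ such that

$$\hat p(O\hat D,\,O\hat BO^\top)=O\,\hat p(\hat D,\hat B)\qquad\forall O\in\mathcal O.$$

Define the regret by $\operatorname{Reg}(\Lambda,\hat p)=\max_{p\in\mathcal P}\pi(\Lambda,p)-\mathbb E_\Lambda[\pi(\Lambda,\hat p)]$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*(i) For every feasible set $\mathcal P$,*

$$\sup_{\Lambda^\star}\ \sup_{\hat p}\ \int_{\mathcal O}\mathbb P_{\Lambda^O}\Big[\pi(\Lambda^O,\hat p)>\pi(\Lambda^O,p^\dagger)+\varepsilon\Big]\,dO\ \longrightarrow\ 0 .$$

*Suppose further that $\beta=0$ and that $\mathcal P$ is convex and invariant under $\mathcal O$, such as a ball centered at $\bar p$. Then the following also hold.*

*(ii) The policy $p^\dagger$ is neutral, and*

$$\sup_{\Lambda^\star}\ \sup_{\hat p\ \mathrm{neutral}}\ \mathbb P_{\Lambda^\star}\Big[\pi(\Lambda^\star,\hat p)>\pi(\Lambda^\star,p^\dagger)+\varepsilon\Big]\ \longrightarrow\ 0 .$$

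*(iii) Uniformly over all classes $\mathcal K$ of admissible parameters that are closed under $\mathcal O$,*

$$\sup_{\Lambda\in\mathcal K}\operatorname{Reg}(\Lambda,p^\dagger)=\inf_{\hat p}\ \sup_{\Lambda\in\mathcal K}\operatorname{Reg}(\Lambda,\hat p)+o(1).$$

Both theorems rest on the following result, which does not refer to pricing. A *GOE matrix* is $W=(Z+Z^\top)/\sqrt{2N}$, where $Z$ has independent standard Gaussian entries.

**Theorem 3.** *Let $F\in\mathbb R^{N\times k}$, with $k\le K$, be fixed and have orthonormal columns. Let $H$ be a random symmetric matrix with $\|H\|\le K$, whose law is invariant under $H\mapsto OHO^\top$ for all orthogonal $O$ with $OF=F$. Let $Y_0=H+W$, where $W$ is an independent GOE matrix.*

*Let the $\sigma$-field $\mathcal D$ be generated by $Y_0$ and a random element independent of $(H,W)$. Construct $\tilde H$ by (1) from a $\mathcal D$-measurable symmetric matrix $Y$, where $\delta\to0$ and $N^{-1}=O(\delta^r)$ for every $r$. Then, outside an event of probability at most $\mathbb P[\|Y-Y_0\|>\delta^{40}]+o(1)$,*

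$$\big\|\mathbb E[H\mid\mathcal D]-\tilde H\big\|\le C\delta^{1/60},\qquad \sup_{\|x\|,\|y\|\le1}\mathbb E\Big[\big(x^\top(H-\tilde H)y\big)^2\,\Big|\,\mathcal D\Big]\le C\delta^{1/60}.$$

*The term $o(1)$ depends only on $K$ and the sequence $\delta$.*

Thus one formula gives the posterior mean, in operator norm, under every invariant prior. The proof has three ingredients. The true matrix lies in an explicit convex confidence set. Invariance forces the posterior mean $M$ into a linear subspace on which $[Y_0,M]$ has rank at most $2k$. Finally, the confidence set meets this subspace only near $\tilde H$.

## 4 Comparison with ETO and CRO

Throughout this section, the hypotheses of Theorem 2(ii) hold. The least-squares estimate constrained to be symmetric and negative semidefinite is then $-\sqrt t\,Y_+$. The **ETO** price $p^{\rm E}$ is defined as $p^\dagger$ is, with $Y$ in place of $\tilde H$.

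**Proposition 1.** *Suppose $B^\star\preceq-1/K$, $\|D^\star u\|\ge\sqrt N/K$, and $(\bar p+c)/2\in\mathcal P$. Let $\mathcal I$ be the event that $Y\succ0$ and $p^{\rm E}$ is interior to $\mathcal P$. There is $\kappa>0$, depending only on $K$, such that*

$$\mathbb P\big[\mathcal I\cap\{\pi(\Lambda^\star,p^\dagger)<\pi(\Lambda^\star,p^{\rm E})+\kappa\}\big]\longrightarrow0 .$$

Suppose next that the only covariate is the intercept. Without inventory, and with the Euclidean transport cost, MIP's model becomes

$$\max_{p\in\mathcal P}\ \ \min_{B\preceq0:\ \|B+\sqrt tY_+\|_{\rm F}\le\gamma}\ (p-c)^\top\big(\hat Du+B(p-\bar p)\big)-\theta\|p-c\|,\tag{CRO}$$

where we have rescaled the parameter radius $\gamma$. The case $\gamma=0$ is residual-based robust optimization, and $\gamma=\theta=0$ is **ETO**. With ties broken as above, all these policies are neutral. Hence Theorem 2(ii) applies to them, even with radii tuned to the true instance.

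We also consider the *shrinkage oracle*. It optimizes with the matrix $\sum_i(w_i^\top B^\star w_i)w_iw_i^\top$, which is the target of nonlinear eigenvalue shrinkage.

**Proposition 2.** *Let the only covariate be the intercept, and let $c=e$, $\bar p=2e$, $D^\star u=e$, and $\mathcal P=\{p:\|p-\bar p\|\le\sqrt N\}$. Suppose $-B^\star e=e/2$ and all other eigenvalues of $-B^\star$ are at least one. Fix $t\in(0,1/16)$.*

*Then $\operatorname{Reg}(\Lambda^\star,p^\dagger)\to0$. In contrast, there is $\kappa>0$ such that, with probability tending to one, the shrinkage oracle and the solutions of **CRO** for all $\gamma,\theta\ge0$ fall short of the full-information profit by at least $\kappa$.*

The uniform substitution matrix $B^\star=-I+ee^\top/(2N)$ is an example.

## 5 Concluding Remarks

In the regime studied here, the best response to parameter uncertainty is to correct the estimate and then optimize. A policy can do better only on a vanishing fraction of the rotated instances, for example by exploiting sparsity or known signs.

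The results have three limitations. They are asymptotic, and the rate that we prove is slow. They require Gaussian errors and nearly isotropic price variation. They also do not cover an order placed together with the prices, whose cost depends on the size of the demand forecast error.

## Appendix A Proofs

In this appendix, we deduce the pricing results from Theorem 3, which is proved in Appendix B.

**Proof of Theorem 1.** Draw $O$ uniformly from $\mathcal O$, and generate the data under $\Lambda^O$. Since $O\Gamma=\Gamma$, the coefficient $D$ becomes $OD^\star$. Put $H=-OB^\star O^\top/\sqrt t$. The errors $\mathcal E_1=\hat D-OD^\star$ and $\mathcal E_2=\hat B-OB^\star O^\top$, the least-squares residuals, and $O$ are mutually independent.

The rows of $\mathcal E_2$ are independent with covariance $\sigma^2(S\Sigma)^{-1}=(2t/N)(I+\Xi)$, where $0\preceq\Xi\preceq\beta$. We may therefore write

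$$\mathcal E_2=-\sqrt{2t/N}\,(Z+Z'\Xi^{1/2})$$

with independent standard Gaussian matrices $Z$ and $Z'$. Let $W=(Z+Z^\top)/\sqrt{2N}$ and $Y_0=H+W$. With probability tending to one, $\|Y-Y_0\|\le5\sqrt\beta\le\delta^{40}$.

The data are a function of $\hat D$, $Y_0$, $Z-Z^\top$, $Z'$ and the residuals. The last three, together with the randomization of the policy, are independent of $(H,\hat D,W)$.

The law of $\mathcal E_1$ is invariant under left rotations. Hence the law of $(H,\hat D)$ is invariant under $(H,\hat D)\mapsto(O'HO'^\top,O'\hat D)$ for $O'\in\mathcal O$. The conditional law of $H$ given $\hat D$ is thus invariant under those elements of $\mathcal O$ that fix $\hat D$. These are exactly the orthogonal matrices that fix $F$.

We apply Theorem 3 conditionally on $\hat D$, after enlarging $K$. Since $H\succeq0$, its first conclusion gives $\|\tilde H_+-\tilde H\|\to0$ in probability. Now

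$$\pi(\Lambda^O,\hat p)-\tilde\pi(\hat p)=-\frac1N(\hat p-c)^\top\mathcal E_1u-\frac{\sqrt t}N(\hat p-c)^\top(H-\tilde H_+)(\hat p-\bar p).$$

The first term vanishes in probability, because $\mathbb E\|\mathcal E_1u\|^2/N=\sigma^2u^\top(\hat U\hat U^\top)^{-1}u\to0$. The second vanishes by Theorem 3 and Chebyshev's inequality, because $\hat p$ is $\mathcal D$-measurable. Both bounds are uniform in $\Lambda^\star$ and $\hat p$. $\square$

**Proof of Theorem 2.** Part (i) follows by applying Theorem 1 to $\hat p$ and to $p^\dagger$, since $\tilde\pi(p^\dagger)\ge\tilde\pi(\hat p)$.

Formula (1) depends on $F$ only through its range. Rotating $(\hat D,\hat B)$ by $O$ therefore replaces $\tilde H$ with $O\tilde HO^\top$, so $p^\dagger$ is neutral. When $\beta=0$, the law of $(\hat D,\hat B)$ under $\Lambda^O$ is the rotation of its law under $\Lambda^\star$. Moreover, $\pi(\Lambda^O,Op)=\pi(\Lambda^\star,p)$. For neutral $\hat p$, the integrand in (i) is thus constant, which proves (ii).

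Profits are uniformly bounded, so (i) implies, uniformly in $\Lambda^\star$ and $\hat p$,

$$\int_{\mathcal O}\operatorname{Reg}(\Lambda^O,\hat p)\,dO\ \ge\ \int_{\mathcal O}\operatorname{Reg}(\Lambda^O,p^\dagger)\,dO-o(1)=\operatorname{Reg}(\Lambda^\star,p^\dagger)-o(1).$$

Taking the supremum over $\Lambda^\star\in\mathcal K$ proves (iii). $\square$

For the next two proofs, put

$$y=\frac{p-(\bar p+c)/2}{\sqrt N},\qquad b=\frac{D^\star u}{2\sqrt N},\qquad \hat b=\frac{\hat Du}{2\sqrt N},\qquad H_1=-B^\star,\qquad Y_1=\sqrt t\,Y=H_1+\sqrt t\,W.$$

Up to an additive constant, the profit is $2b^\top y-y^\top H_1y$. In probability, $\|\hat b-b\|\to0$ and $\|W\|\to2$. For deterministic unit vectors $x$, we also have $x^\top Wx\to0$ and $\|Wx\|\to1$.

**Proof of Proposition 1.** On $\mathcal I$, the **ETO** solution is bounded and satisfies $Y_1y=\hat b$. Let $y^\star=H_1^{-1}b$ and $d=y-y^\star$. Then

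$$Y_1d=\hat b-b-\sqrt t\,Wy^\star .$$

Since $1/C\le\|y^\star\|\le C$, this gives $\|d\|\ge1/C-o_{\mathbb P}(1)$ and $y^{\star\top}Y_1d=o_{\mathbb P}(1)$. Consequently,

$$b^\top d=y^\top Y_1d+o_{\mathbb P}(1)=d^\top Y_1d+o_{\mathbb P}(1)\ge-o_{\mathbb P}(1),$$

and hence

$$y^\top H_1y-b^\top y=d^\top H_1d+b^\top d\ge1/C-o_{\mathbb P}(1).$$

For a fixed $\alpha\in(0,1)$, the policy $(1-\alpha)y$ is feasible and neutral. Its profit exceeds that of $y$ by

$$2\alpha(y^\top H_1y-b^\top y)-\alpha^2y^\top H_1y\ \ge\ 2\alpha/C-C\alpha^2-o_{\mathbb P}(1).$$

Choosing $\alpha$ small and applying Theorem 2(ii) completes the proof. $\square$

**Proof of Proposition 2.** Let $n=e/\sqrt N$. The full-information solution is $y=n$, which is interior, and any $y$ loses at least $\|y-n\|^2/2$. The constant policy $y=n$ is neutral, so Theorem 2(ii) gives $\operatorname{Reg}(\Lambda^\star,p^\dagger)\to0$.

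With probability tending to one, $0\prec Y_1\preceq C$. Let $y$ be one of the competing solutions, and set $\varepsilon=\|y-n\|+\|\hat b-b\|$. We show that if $\varepsilon$ is below a small constant, then

$$\|(I-nn^\top)Y_1n\|\le C\sqrt\varepsilon.\tag{2}$$

The left side equals $\sqrt t\,\|(I-nn^\top)Wn\|$, which tends to $\sqrt t$. Thus (2) bounds $\varepsilon$ away from zero and proves the claim. Note that $y$ is interior when $\varepsilon$ is small.

For **CRO**, the minimax theorem provides a worst-case matrix $B=-(Y_1+\Delta)$ that forms a saddle point with $y$. The matrix $\Delta$ maximizes $\operatorname{tr}(\Delta(yy^\top-nn^\top/4))$ over its feasible set, and

$$(Y_1+\Delta)y+\vartheta(y+n/2)=\hat b\qquad\text{for some }\vartheta\ge0.$$

The choice $\gamma nn^\top$ is feasible for $\Delta$, and $\|yy^\top-nn^\top\|_{\rm F}\le C\varepsilon$. Hence $n^\top\Delta n\ge\gamma(1-C\varepsilon)$. Since $\|\Delta\|_{\rm F}\le\gamma$, it follows that $\|\Delta-\gamma nn^\top\|_{\rm F}\le C\gamma\sqrt\varepsilon$. Therefore

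$$\big\|Y_1n+(\gamma+\tfrac32\vartheta-\tfrac12)n\big\|\le C\sqrt\varepsilon\,(1+\gamma+\vartheta).$$

The component along $n$ shows that $\gamma+\vartheta\le C$. The orthogonal component then gives (2).

For the shrinkage oracle, let $q_i=(w_i^\top n)^2$. Its first-order condition and the bound $H_1\succeq I-nn^\top/2$ yield

$$\tfrac12+C\varepsilon\ \ge\ \sum_iq_i\,w_i^\top H_1w_i\ \ge\ 1-\tfrac12\max_iq_i .$$

Thus $n$ is within $C\sqrt\varepsilon$ of a unit eigenvector of $Y_1$, which again gives (2). $\square$

## Appendix B Details for the Posterior Mean

This appendix proves Theorem 3. Throughout, $N$ is sufficiently large.

A quantity is *negligible* if, for every $r$, its norm is $O(\delta^r)$ with probability $1-O(\delta^r)$, uniformly over the parameters involved. We write $X\approx X'$ when $X-X'$ is negligible. Every negative power of $N$ is negligible. Negligibility is preserved by multiplication by a power of $1/\delta$, and by union bounds over a number of events polynomial in $1/\delta$.

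Let $\mathcal X=[-K-4,K+4]$, $Q=I-FF^\top$, and

$$\Psi(M)=F-[Y,M]F .$$

For a constant $C_1$, let $\mathcal C(Y)$ be the set of symmetric $M$ with $\|M\|\le K$ that satisfy two conditions.

**(C1)** For all $x\in\mathcal X$ and all $s\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$,

$$\pm\big(M-\xi_s(x)\big)\preceq C_1s^{1/5}\big(1+s^{-2}(Y-x)^2\big).$$

**(C2)** For all intervals $I\subseteq\mathcal X$,

$$\|F^\top\Pi_I\Psi(M)-\tau(\Pi_I)\|\le\delta^5,\qquad \|\Pi_I\Psi(M)\|^2\le C_1\tau(\Pi_I)+\delta^5 .$$

The set $\mathcal C(Y)$ is closed and convex. Condition (C1) is a form of eigenstate thermalization (see Cipolloni et al. 2023). We prove the version we need, which covers approximate eigenvectors and requires no regularity of the spectrum.

### Appendix B.1 Coverage of the Confidence Set

In this subsection, $H$ is deterministic with $\|H\|\le K$. For $z=x+\mathrm is$ with $x\in\mathcal X$ and $\delta^{12}\le s\le1$, define

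$$G=(z-Y_0)^{-1},\qquad \omega=z-\mathbb E\tau(G),\qquad \nu=\operatorname{Im}\omega,\qquad R=(\omega-H)^{-1},\qquad g=\tau(R).$$

**Lemma 1.** *We have $\tau(G)\approx g\approx z-\omega$ and $\tau(RR^*)\approx1-s/\nu$. Also, $\tau(RR^*)\le1$, $|g|\le1$ and $s\le\nu\le3$. With $\Psi_0=F-[Y_0,H]F$,*

$$F^\top G\Psi_0\approx gI_k,\qquad \|\operatorname{Im}(\Psi_0^\top G\Psi_0)\|\le C\nu+\text{a negligible term}.$$

**Proof of Lemma 1.** Write $W=\sum_\alpha Z_\alpha T_\alpha$, where $\alpha=(i,j)$ and $T_\alpha=(e_ie_j^\top+e_je_i^\top)/\sqrt{2N}$. Then

$$\mathcal S(X):=\sum_\alpha T_\alpha XT_\alpha=\tau(X)+X^\top/N.$$

Let $X,X'\in\{I,H\}$. Gaussian integration by parts gives

$$\mathbb E[GXW]=\mathbb E[G\,\mathcal S(GX)],\qquad \mathbb E[WXGX'W]=\mathbb E[\mathcal S(XGX')+WXG\,\mathcal S(GX')].$$

By the Gaussian Poincaré inequality, the normalized traces appearing here have variance at most $C/(Ns^4)$. The same bound holds for the entries of $F^\top G\Psi_0$ and $\Psi_0^\top G\Psi_0$.

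Taking expectations in $G(z-H-W)=I$ thus gives $\mathbb E[G](\omega-H)\approx I$. Since $\operatorname{Im}\tau(G)<0$, we have $\nu\ge s$, so $\mathbb EG\approx R$. This proves $\tau(G)\approx g\approx z-\omega$. Furthermore,

$$|g|^2\le\tau(RR^*)=-\frac{\operatorname{Im}g}{\nu}=\frac{\nu-s+\text{negligible}}{\nu}\le1,$$

which proves the remaining scalar claims.

The integration-by-parts formulas now become

$$\mathbb E[GXW]\approx\tau(RX)R,\qquad \mathbb E[WXGX'W]\approx\tau(XRX')+\tau(RX)\tau(RX')R.$$

We have $\Psi_0=F+HWF-WHF$. Since $\tau(RH)=\omega g-1$,

$$F+\tau(RH)F-\tau(R)HF=g(\omega-H)F.$$

Expanding and using concentration, we obtain $F^\top G\Psi_0\approx F^\top R\,g(\omega-H)F=gI_k$, and

$$\Psi_0^\top G\Psi_0\approx\tau(H^2R)-2\tau(HR)F^\top HF+gF^\top H^2F+g^2F^\top(\omega-H)F .$$

For $r=0,1,2$, we have $|\operatorname{Im}\tau(H^rR)|\le K^r\nu$. As $|g|\le1$ and $|\omega|\le C$, the imaginary part of the right side has norm at most $C\nu$. $\square$

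We use the following form of theorem 1.2 of Bandeira et al. (2023).

**Fact 1.** *Let $X=X_0+\sum_\alpha Z_\alpha X_\alpha$, with self-adjoint $d\times d$ coefficients and independent standard Gaussians $Z_\alpha$. Let $X_{\rm free}=X_0\otimes1+\sum_\alpha X_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family. Put $a_1^2=\|\sum_\alpha X_\alpha^2\|$, and let $a_2^2$ be the norm of the covariance matrix of the entries of $X$. For every $r\ge0$, with probability at least $1-e^{-r^2}$, every eigenvalue of $X$ lies within*

$$C\big(\sqrt{a_1a_2}\,(\log d)^{3/4}+a_2r\big)$$

*of the spectrum of $X_{\rm free}$. Here $C$ is universal.*

**Lemma 2.** *There is $C_1$, depending only on $K$, for which the following holds outside an event of negligible probability. Every symmetric $Y$ with $\|Y-Y_0\|\le\delta^{40}$ satisfies $\|Y\|\le K+3$ and $H\in\mathcal C(Y)$.*

**Proof of Lemma 2.** The norm bound holds because $\mathbb P[\|W\|>5/2]$ is exponentially small. We verify (C1) first for the free model, then for $Y$, and finally verify (C2).

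*Step 1: (C1) for the free model.* Realize $s_\alpha=l_\alpha+l_\alpha^*$ with creation operators on the full Fock space, so that $l_\alpha^*l_{\alpha'}=\mathbf 1\{\alpha=\alpha'\}$. Identify a matrix $X$ with $X\otimes1$, and set

$$L=\sum_\alpha T_\alpha\otimes l_\alpha,\qquad \mathsf Y=H+L+L^* .$$

Then $L^*XL=\mathcal S(X)$. Lemma 1 gives $\|RL\|,\|R^*L\|\le1-s/(4\nu)$. It also gives the factorizations

$$(1-L^*R)(\omega-H-L)\approx z-\mathsf Y,\qquad (1-L^*R^*)(\bar\omega-H-L)\approx\bar z-\mathsf Y,\tag{3}$$

which are of the kind used by Lehner (1999).

For a unit vector $\psi$, put

$$m^2=1+s^{-2}\|(\mathsf Y-x)\psi\|^2,\qquad \psi_+=(\omega-H-L)\psi,\qquad \psi_-=(\bar\omega-H-L)\psi .$$

By (3), both $\|(1-L^*R)\psi_+\|$ and $\|(1-L^*R^*)\psi_-\|$ are at most $2ms$. Hence

$$\|\psi_\pm\|\le8m\nu.\tag{4}$$

Every contraction $T$ satisfies $\|\phi-T^*\phi\|^2\le2\|\phi\|\,\|\phi-T\phi\|$. Thus

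$$\|\psi_+-R^*L\psi_+\|\le Cm\sqrt{\nu s},\qquad \|\psi_--RL\psi_-\|\le Cm\sqrt{\nu s}.$$

Compare $\langle\psi_-,\psi_+\rangle$ with $\langle RL\psi_-,R^*L\psi_+\rangle=\langle\psi_-,\mathcal S(R^{*2})\psi_+\rangle$. This yields

$$|1-\tau(R^{*2})|\ |\langle\psi_-,\psi_+\rangle|\le Cm^2\nu^{3/2}s^{1/2}.$$

With $q=\tau(RR^*)\in[0,1]$,

$$\operatorname{Re}\big(1-\tau(R^{*2})\big)=1-q+2\nu^2\tau\big((RR^*)^2\big)\ge1-q+2\nu^2q^2\ge\nu^2/C.$$

Since $\psi_-=\psi_+-2\mathrm i\nu\psi$, we also have $|\operatorname{Im}\langle\psi_-,\psi_+\rangle|=2\nu|\operatorname{Re}\langle\psi,\psi_+\rangle|$. Combining these facts with (4) gives

$$|\operatorname{Re}\langle\psi,\psi_+\rangle|\le Cm^2\min\{\nu,\ s^{1/2}\nu^{-3/2}\}\le Cm^2s^{1/5}.$$

Let $\bar\xi=2\operatorname{Re}\omega-x$. By the definition of $\psi_+$,

$$2\operatorname{Re}\langle\psi,\psi_+\rangle=\langle\psi,(\bar\xi-H)\psi\rangle-\langle\psi,(\mathsf Y-x)\psi\rangle,$$

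and the last term is at most $ms$ in absolute value. Therefore, for a constant $C_0$,

$$\pm(H-\bar\xi)\preceq C_0s^{1/5}\big(1+s^{-2}(\mathsf Y-x)^2\big).\tag{5}$$

*Step 2: (C1) for $Y$.* Fix a sign and let $\Delta=\pm C_0^{-1}s^{9/5}(H-\bar\xi)$. By (5), $(\mathsf Y-x)^2+\Delta\succeq-s^2$. For $\theta\in[2s^2,\|\Delta\|+2]$, consider

$$X_\theta=\begin{pmatrix}\Delta+\theta&Y_0-x\\ Y_0-x&-I\end{pmatrix}.$$

This matrix is singular exactly when $-\theta$ is an eigenvalue of $(Y_0-x)^2+\Delta$. Its free counterpart has Schur complement at least $s^2$, and hence has an inverse of norm at most $C/s^2$.

Apply Fact 1 with $a_1\le2$, $a_2\le2/\sqrt N$ and $r=\sqrt{\log N}$. Take a union bound over a grid of values of $\theta$ with mesh $\delta^3$, and note that $X_\theta$ is 1-Lipschitz in $\theta$. Outside an event of negligible probability, all the $X_\theta$ are invertible. Thus

$$(Y_0-x)^2+\Delta\succeq-2s^2 .$$

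In other words, (5) holds for $Y_0$ with constant $2C_0$.

By Lemma 1, $\bar\xi\approx x-2\operatorname{Re}\tau(G)$, which is $\xi_s(x)$ computed from $Y_0$. Take a union bound over the scales $s$ and over a grid of $x$ with mesh $\delta^{40}$. Moving $x$ and $Y_0$ by $\delta^{40}$ changes both sides of (C1) by $O(\delta^{38})$. Hence (C1) holds with any $C_1\ge3C_0$.

*Step 3: (C2).* Let $\eta=\delta^{12}$ and $\Psi=\Psi(H)$, and define the Poisson kernel

$$h_x(\lambda)=\frac{\eta}{\pi((x-\lambda)^2+\eta^2)}.$$

Apply Lemma 1 with $s=\eta$ on the same grid, and take imaginary parts. Moving $x$ and $Y_0$ by $\delta^{40}$ changes the resolvent by $O(\delta^{16})$. Outside an event of negligible probability, all $x\in\mathcal X$ therefore satisfy

$$\tau(h_x(Y))\le1,\qquad \|F^\top h_x(Y)\Psi-\tau(h_x(Y))\|\le\eta,\qquad \Psi^\top h_x(Y)\Psi\preceq C\big(\tau(h_x(Y))+\eta\big).\tag{6}$$

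Let $I\subseteq\mathcal X$ have endpoints $x_1,x_2$, and put $h_I=\int_Ih_x\,dx$. Evaluating this integral gives $(h_I-\mathbf 1_I)^2\le C\eta(h_{x_1}+h_{x_2})$. By (6),

$$\|(h_I(Y)-\Pi_I)\Psi\|\le C\sqrt\eta,\qquad |\tau(h_I(Y)-\Pi_I)|\le C\sqrt\eta .$$

Integrate (6) over $I$ and replace $h_I(Y)$ with $\Pi_I$. Since $\|\Psi\|\le C$, the errors are at most $C\delta^6\le\delta^5$. This proves (C2). $\square$

### Appendix B.2 Recovering a Matrix from Its Commutator

The next lemma is deterministic.

**Lemma 3.** *Suppose $\|Y\|\le K+3$, $M\in\mathcal C(Y)$ and $\|Q[Y,M]Q\|\le\delta^5$. Then $\|M-\tilde H\|\le C\delta^{1/60}$.*

**Proof of Lemma 3.** Put $X=[Y,M]$ and $\Psi=F-XF$, and define

$$\hat\Psi=\sum_j\Pi_jF\Phi_j,\qquad \hat X=F\hat\Psi^\top-\hat\Psi F^\top .$$

We show that $\hat X$ approximates $X$, and then recover $M$ from $X$.

*Step 1: Two properties of $X$.* Condition (C2) with $I=\mathcal X$ gives $\|F^\top XF\|\le\delta^5$. Because $X$ is antisymmetric,

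$$X=F\Psi^\top-\Psi F^\top+QXQ-F(F^\top XF)F^\top=F\Psi^\top-\Psi F^\top+O(\delta^5).\tag{7}$$

Let $I$ be an interval with $\delta\le|I|\le2$ that contains an eigenvalue $x$ of $Y$. Choose a scale $s$ in (C1) with $s\le|I|\le4s$. Then

$$\|\Pi_I(M-\xi_s(x))\Pi_I\|\le Cs^{1/5}.\tag{8}$$

The matrix $\Pi_IX\Pi_I$ is the commutator of $\Pi_I(Y-x)$ with the matrix in (8). Hence

$$\|\Pi_IX\Pi_I\|\le C|I|^{6/5}\qquad\text{whenever }|I|\ge\delta,\tag{9}$$

the case $|I|>2$ being trivial.

*Step 2: Approximating $X$.* Call a bin *heavy* if $\rho_j\ge\delta^4$, and *light* otherwise. For a heavy bin and a unit vector $a\in\mathbb R^k$, condition (C2) gives

$$\rho_j-\delta^5\le a^\top F^\top\Pi_j\Psi a\le\|\Pi_jFa\|\,(C_1\rho_j+\delta^5)^{1/2}.$$

Thus $F^\top\Pi_jF\succeq\rho_j/C$. The matrix $E_j=\Pi_jF(F^\top\Pi_jF)^{-1}$ consequently has norm at most $C\rho_j^{-1/2}$.

Define the orthogonal projection

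$$\Pi^\circ=\sum_{j\text{ heavy}}E_jF^\top\Pi_j+\sum_{j\text{ light}}\Pi_j .$$

It commutes with every $\Pi_j$ and satisfies $\Pi^\circ F=F$. The block $\Pi_j(\Pi^\circ\Psi-\hat\Psi)$ equals $E_j(F^\top\Pi_j\Psi-\rho_j)$ for a heavy bin, and $\Pi_j\Psi$ for a light bin. By (C2), both have norm at most $C\delta^2$. There are at most $C/\delta$ nonempty bins, so, using (7) for the second bound,

$$\|\Pi^\circ\Psi-\hat\Psi\|\le C\delta^{3/2},\qquad \|\Pi^\circ X\Pi^\circ-\hat X\|\le C\delta^{3/2}.\tag{10}$$

Next, let $\Psi_j=(I-\Pi^\circ)\Pi_j\Psi$, which vanishes for light bins. For a heavy bin, (7) gives

$$(I-\Pi^\circ)\Pi_jX\Pi_j=-\Psi_jF^\top\Pi_j+O(\delta^5).$$

Multiplying on the right by $E_j$ and using (9), we obtain $\|\Psi_j\|\le C\delta^{6/5}\rho_j^{-1/2}$. Condition (C2) also gives $\|\Psi_j\|\le C\rho_j^{1/2}$. The product of these two bounds is $\|\Psi_j\|^2\le C\delta^{6/5}$. Summing over the bins yields

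$$\|\Psi-\Pi^\circ\Psi\|\le C\delta^{1/10}.\tag{11}$$

By (7), (10) and (11), $\|X-\hat X\|\le C\delta^{1/10}$. If the interval $I$ is a union of bins, then $\Pi_I$ commutes with $\Pi^\circ$, so (9) and (10) give $\|\Pi_I\hat X\Pi_I\|\le C|I|^{6/5}$. For all such intervals, therefore,

$$\|\Pi_I(X-\hat X)\Pi_I\|\le C\min\{|I|^{6/5},\ \delta^{1/10}\}.\tag{12}$$

*Step 3: Recovering $M$.* Call two intervals *neighbors* if they are equal or adjacent. On blocks indexed by neighboring bins, $\tilde H$ agrees with $\xi_\delta(Y)$. Let $I$ be the union of two adjacent bins. Inequality (8), with $s=\delta$, holds for every eigenvalue $x\in I$. The corresponding values $\xi_\delta(x)$ thus differ by at most $C\delta^{1/5}$, and

$$\|\Pi_I(M-\xi_\delta(Y))\Pi_I\|\le C\delta^{1/5}.$$

Hence the block tridiagonal part of $M-\tilde H$ has norm at most $C\delta^{1/5}$.

On all other blocks, (1) gives

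$$w_i^\top(M-\tilde H)w_{i'}=\frac{w_i^\top(X-\hat X)w_{i'}}{\lambda_i-\lambda_{i'}}.$$

Consider the dyadic intervals $[js,(j+1)s)$ with $s=\delta,2\delta,4\delta,\dots$. Two bins that are not neighbors lie in a unique pair $(I,I')$ of dyadic intervals of equal length $s$ that are not neighbors but whose parents are. These intervals are at distance at least $s$ and lie in a union of bins of length $4s$. Each $I$ has at most three such partners.

If $I$ lies to the right of $I'$, then

$$\Pi_I(M-\tilde H)\Pi_{I'}=\int_0^\infty e^{-rY}\,\Pi_I(X-\hat X)\Pi_{I'}\,e^{rY}\,dr .$$

By (12), this block has norm at most $C\min\{s^{1/5},\delta^{1/10}/s\}$. The opposite order follows by transposition. Since each interval has boundedly many partners, the same bound holds for the sum of all blocks at scale $s$. Summing over the dyadic scales gives two geometric series that meet at $s=\delta^{1/12}$. Their total is at most $C\delta^{1/60}$. $\square$

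### Appendix B.3 The Posterior Mean and Its Concentration

**Proof of Theorem 3.** Let $\mu$ be the law of $H$. For any symmetric $Y'$, define

$$\mu_{Y'}(dH)=\frac1{\mathcal Z(Y')}\exp\Big(\frac N2\operatorname{tr}(Y'H)-\frac N4\operatorname{tr}(H^2)\Big)\mu(dH),$$

where $\mathcal Z(Y')$ is the normalizing constant. Let $M(Y')$ be the mean of this distribution. The conditional law of $H$ given $\mathcal D$ is $\mu_{Y_0}$.

Invariance of $\mu$ gives $\mathcal Z(OY'O^\top)=\mathcal Z(Y')$ whenever $OF=F$. Take $O=e^{rT}$, where $T=QTQ$ is antisymmetric, and differentiate at $r=0$. This gives $\operatorname{tr}(T[Y',M(Y')])=0$ for all such $T$. Hence

$$Q\,[Y',M(Y')]\,Q=0\qquad\text{for every symmetric }Y'.\tag{13}$$

Consider the $\mathcal D$-measurable event on which

$$\|Y-Y_0\|\le\delta^{40},\qquad \|Y\|\le K+3,\qquad \mu_{Y_0}(\mathcal C(Y))\ge1-\delta^6 .$$

By Lemma 2, applied conditionally on $H$, and Markov's inequality, its complement has probability at most $\mathbb P[\|Y-Y_0\|>\delta^{40}]+o(1)$. We work on this event.

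Fix vectors $x,y$ of norm at most one. For $r\in\{-1,0,1\}$, let

$$Y^{(r)}=Y_0+\frac rN(xy^\top+yx^\top).$$

The density of $\mu_{Y^{(r)}}$ with respect to $\mu_{Y_0}$ is proportional to $\exp(r\,x^\top Hy)$, so it is at most $e^{2K}$. Thus $\mu_{Y^{(r)}}$ assigns probability at most $C\delta^6$ to the complement of $\mathcal C(Y)$.

Let $M_r$ be the mean of $\mu_{Y^{(r)}}$ conditioned on $\mathcal C(Y)$. Convexity gives $M_r\in\mathcal C(Y)$, and we have $\|M_r-M(Y^{(r)})\|\le C\delta^6$. By (13),

$$\|Q[Y,M_r]Q\|\le C(\delta^6+\delta^{40}+N^{-1})\le\delta^5 .$$

Lemma 3 now yields

$$\|M(Y^{(r)})-\tilde H\|\le C\delta^{1/60},\qquad r\in\{-1,0,1\}.\tag{14}$$

The case $r=0$ is the first claim.

That case also shows that $V=x^\top(H-\tilde H)y$ is bounded by $C$. For $r=\pm1$, inequality (14) implies

$$\big|\mathbb E[Ve^{rV}\mid\mathcal D]\big|\le C\delta^{1/60}\,\mathbb E[e^{rV}\mid\mathcal D]\le C\delta^{1/60}.$$

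Since $V^2\le V\sinh V$, we obtain $\mathbb E[V^2\mid\mathcal D]\le C\delta^{1/60}$, uniformly in $x$ and $y$. $\square$
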